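# Safeguarded Gradient Descent with Spare Modes Approaches the Globally Optimal Coherent Quantum LQG Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies whether gradient descent in the Hamiltonian and coupling parameters of a controller can solve the coherent quantum linear quadratic Gaussian (CQLQG) control problem globally. We first show that, in contrast to the classical case, the cost can have arbitrarily poor local minima at every controller order. We then prove that such minima can be avoided if the order of the controller and the number of its vacuum noise channels are free. This holds for every physically realizable plant which admits a stabilizing controller. Such a controller is padded with decoupled chains of identical cavities, and the cost is supplemented with a safeguard term which vanishes in a region around the starting point. Every second-order stationary point in an initial sublevel set then has a cost at most $\varepsilon$ above that of any stabilizing coherent controller whose closed-loop dimensions, norms and inverse stability margin are bounded by $\gamma$. The amount of padding is polynomial in $1/\varepsilon$, $\gamma$ and the corresponding bound for the initial controller. With a sufficiently small stepsize bound, gradient descent converges to such a point from almost every initial condition near the padded controller. A variant with negative curvature steps achieves the same accuracy in polynomially many iterations. As the padding grows, the resulting cost tends to the infimum over linear coherent controllers of all dimensions.

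## 1 Introduction

In coherent quantum feedback control, the controller of a quantum plant is itself a quantum system, and the two exchange bosonic fields without measurement. When both are open quantum harmonic oscillators, they obey linear quantum stochastic differential equations (QSDEs). Preservation of the canonical commutation relations (CCRs) imposes quadratic physical realizability (PR) conditions on the coefficients [5]. These conditions tie the gain of a controller to the noise which it injects.

The coherent quantum LQG (CQLQG) problem [7] asks for a stabilizing PR controller with the least mean square cost. It has been approached through rank-constrained matrix inequalities [7], a Newton-like scheme [11], linear fractional representations [8], a homotopy of discounted problems [12] and controllers with Luenberger structure [13]. Our starting point is the algorithm of Sichani, Vladimirov and Petersen [9]. It removes the PR constraints by a Hamiltonian parameterization and applies gradient descent to the parameters. The limit points of this algorithm in the stabilizing set are stationary. To our knowledge, none of these methods is known to produce, for a general plant, a controller whose cost is close to the global optimum.

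For classical LQG control, minimal stationary controllers of full order are globally optimal [18], and many degenerate saddles can be escaped by altering redundant states [16]. Zheng and Tang [17] recently proved that all local minima at full order are global. They also showed that one generic appended state gives any suboptimal controller a direction of negative curvature. The reason is that the second variation of the cost is bilinear in the input and output couplings of that state. In the quantum case, the PR conditions add terms which are quadratic in each coupling, and the conclusion fails. Theorem 1 exhibits a one-mode plant with arbitrarily poor local minima at every controller order and every number of noise channels.

In the present paper, we show that gradient descent can nevertheless be made globally near-optimal. We append to any stabilizing controller a number of decoupled chains of $L$ cavities. We also add a safeguard to the cost, which acts only when the parameters or the closed-loop response have moved far from their initial values. Theorem 7 states that, for large $L$ and polynomially many chains, every approximate second-order stationary point in an initial sublevel set is at most $1/L$ worse than any stabilizing PR controller of size at most $L^{1/4}$. Here, size accounts for dimensions, norms and the inverse stability margin. Theorem 8 deduces that the algorithm of [9], applied to the safeguarded cost with small steps, converges to such a point from almost every initial condition in this set. It also gives a polynomial iteration bound for a second-order variant. No rank, minimality or genericity conditions are imposed on the plant or the weights.

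The proof has three ingredients.

1. A network of beam splitters and a replica of the plant joins any two stabilizing PR controllers by a path whose cost is exactly a convex combination of their costs.
2. Idle cavity chains contain, up to a very small error, any closed-loop system of moderate size. This path is therefore available to the algorithm without knowledge of the better controller.
3. The path acts by contractions on the differences of the quantities which define the safeguard. Hence the safeguard cannot block the descent.

Beam splitter mixing of independent copies is familiar from Gaussian extremality arguments [15], and the second ingredient is a symplectic form of Laguerre approximation [14]. The use of redundant parameters to expose descent directions is known from low-rank semidefinite programming [3] and from [16,17]. Regularization was used to obtain global convergence for classical filters in [10].

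The guarantee requires an enlarged controller with additional noise channels, and does not concern controllers of prescribed dimensions. The exponents in our bounds are absolute but large, and we have not optimized them.

The exposition proceeds as follows. Section 2 fixes notation, and Sections 3 and 4 specify the systems and the problem. Section 5 constructs the poor local minima. Section 6 defines the padding and the safeguard. Sections 7 and 8 provide the above ingredients. Sections 9 and 10 contain the main theorems, and Section 11 concludes. Appendix A supplies derivative estimates.

## 2 Notation

The Frobenius and operator norms of matrices are denoted by $\|\cdot\|$ and $|\cdot|$. The $\mathscr H_2$ and $\mathscr H_\infty$ norms of transfer functions are $\|\cdot\|_2$ and $\|\cdot\|_\infty$. All state and field dimensions are even, and
$$J:=I\otimes\begin{bmatrix}0&1\\-1&0\end{bmatrix}$$
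has the order required by the context.

The symplectic adjoint of a real matrix is $N^\sharp:=JN^{\rm T}J^{-1}$. This involution reverses products, acts on block matrices as the transpose does, and preserves both matrix norms. A square matrix $\Sigma$ is symplectic if and only if $\Sigma^\sharp\Sigma=I$.

For a Hurwitz matrix $N$, let $\chi(N):=|X|$, where $X$ solves the algebraic Lyapunov equation (ALE) $N^{\rm T}X+XN+I=0$. This is our measure of the inverse stability margin. It satisfies
$$
\chi(N)^{1/2}=\max_{|v|=1}\|(sI-N)^{-1}v\|_2,\qquad \|(sI-N)^{-1}\|_\infty\leqslant2\chi(N), \tag{1}
$$
$$
|N'-N|\leqslant\frac1{4\chi(N)}\quad\Longrightarrow\quad N'\text{ is Hurwitz and }\chi(N')\leqslant2\chi(N). \tag{2}
$$
These facts follow, respectively, from the Plancherel identity, the relation $|v|^2=2{\rm Re}\,v^*X(sI-N)v$ for imaginary $s$, and the inequality $N'^{\rm T}X+XN'\preccurlyeq-I/2$.

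For $\tau\geqslant2$, the symbol $\tau^{O(1)}$ stands for a power of $\tau$ with an absolute exponent.

## 3 Quantum Plant and Quantum Controller

We use the model of [7,9], except that the controller dimensions are not fixed. The plant and the controller are governed by
$$
{\rm d}x=Ax\,{\rm d}t+B\,{\rm d}w+E\,{\rm d}\eta,\qquad {\rm d}y=Cx\,{\rm d}t+D\,{\rm d}w, \tag{3}
$$
$$
{\rm d}\xi=a\xi\,{\rm d}t+b\,{\rm d}\omega+e\,{\rm d}y,\qquad {\rm d}\eta=\zeta\,{\rm d}t+d\,{\rm d}\omega,\qquad\zeta:=c\xi. \tag{4}
$$
The vectors $x,\xi,y,\eta$ have dimensions $n,\nu,p_1,p_2$. The quantum Wiener processes $w,\omega$ are independent, are in the vacuum state, and have dimensions $m_1\geqslant p_1$ and $m_2\geqslant p_2$. The feedthrough matrices are $D=[I\ \ 0]$ and $d=[I\ \ 0]$.

The nonsingular CCR matrices of $x$ and $\xi$ are normalized to $J$. The PR conditions then read
$$
A+A^\sharp+BB^\sharp+EE^\sharp=0,\qquad C=-DB^\sharp, \tag{5}
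$$
$$
a+a^\sharp+bb^\sharp+ee^\sharp=0,\qquad c=-db^\sharp. \tag{6}
$$
The plant is assumed to satisfy (5) throughout. PR controllers correspond bijectively to triples $u=(R,b,e)$ with symmetric $R$ through
$$
a=2JR-\tfrac12(bb^\sharp+ee^\sharp),\qquad 4JR=a-a^\sharp. \tag{7}
$$
For given $\nu$ and $m_2$, these triples form a Euclidean space $\mathbb U$ with $\|u\|^2=\|R\|^2+\|b\|^2+\|e\|^2$.

It will be useful to separate the fields which take part in the feedback loop:
$$
{\rm d}\xi=a\xi\,{\rm d}t+\ell\,{\rm d}Y+b_\perp{\rm d}\omega,\qquad
\ell:=[e\ \ bd^{\rm T}],\qquad Y:=\begin{bmatrix}y\\ d\,\omega\end{bmatrix}, \tag{8}
$$
where $b_\perp:=b(I-d^{\rm T}d)$. We call $\ell$ the *port matrix* of $u$.

## 4 The CQLQG Control Problem with Free Controller Dimensions

The performance process is $\mathscr Z:=Fx+G\zeta$, where $F$ and $G$ are arbitrary real weighting matrices. The closed-loop matrices
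$$
\mathscr A:=\begin{bmatrix}A&Ec\\ eC&a\end{bmatrix},\qquad
\mathscr B:=\begin{bmatrix}B&Ed\\ eD&b\end{bmatrix},\qquad
\mathscr C:=[F\ \ Gc] \tag{9}
$$
satisfy $\mathscr A+\mathscr A^\sharp+\mathscr B\mathscr B^\sharp=0$ by (5) and (6).

Let $\mathbb U_0\subset\mathbb U$ be the open set of stabilizing controllers, for which $\mathscr A$ is Hurwitz. On this set, the LQG cost is
$$
\mathscr E(u):=\tfrac12{\rm Tr}(\mathscr CP\mathscr C^{\rm T})=\tfrac12\|\mathscr C(sI-\mathscr A)^{-1}\mathscr B\|_2^2,\qquad
\mathscr AP+P\mathscr A^{\rm T}+\mathscr B\mathscr B^{\rm T}=0. \tag{10}
$$
We denote by $\mathscr E_*$ its infimum over stabilizing PR controllers of all dimensions $\nu$ and $m_2$.

The *size* of a stabilizing PR controller is
$$
\gamma(u):=\max\{n+\nu,\ m_1+m_2,\ \|u\|,\ \|\mathscr A\|,\ \|\mathscr B\|,\ \|F\|,\ \|G\|,\ \chi(\mathscr A)\}. \tag{11}
$$
It also bounds the norms of $A,B,C,E$. Since each such controller has a finite size,
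$$
\mathscr E_L:=\inf\{\mathscr E(u):\ \gamma(u)^4\leqslant L\}\ \searrow\ \mathscr E_*,\qquad\text{as }L\to+\infty. \tag{12}
$$

We assume that a stabilizing PR controller $u_{\rm in}$ is given. With $m_2$ free, one exists if and only if $(A,E)$ is stabilizable and $(C,A)$ is detectable. Indeed, as in [5], a classical stabilizing triple $(a,e,c)$ of order $n$ can be completed by $b=[-c^\sharp\ \ b']$. Condition (6) then requires $b'Jb'^{\rm T}$ to equal a given real antisymmetric matrix, which can always be arranged.

## 5 Cavity Chains and Spurious Local Minima

A *chain of length $L$* is a cascade of $L$ identical cavities driven by one field channel $v$. It obeys ${\rm d}z=\alpha z\,{\rm d}t+\beta\,{\rm d}v$, with $(2\times2)$-blocks
$$
\alpha_{jj}=-I,\qquad \alpha_{jk}=-2I\ \ (j>k),\qquad \alpha_{jk}=0\ \ (j<k),\qquad \beta_j=\sqrt2I. \tag{13}
$$
For these matrices, the symplectic adjoint equals the transpose, and $\alpha+\alpha^\sharp+\beta\beta^\sharp=0$.

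The diagonal blocks of $(sI-\alpha)^{-1}$ equal $\frac1{s+1}I$. Those with $j>k$ equal $\frac{-2}{(s+1)^2}\big(\frac{s-1}{s+1}\big)^{j-k-1}I$. The scalar factors have squared $\mathscr H_2$ norms $\frac12$ and $1$, so that
$$
|\alpha|\leqslant2L,\qquad|\beta|=\sqrt{2L},\qquad\chi(\alpha)\leqslant L^2. \tag{14}
$$

The following theorem shows that increasing the controller dimensions does not in itself remove poor local minima.

**Theorem 1** *Let $0<\epsilon\leqslant\frac13$ and $\mu:=\frac12(\epsilon^2+\epsilon^4)$. Consider the PR plant*
$$
A=-\mu I_2,\qquad B=-\epsilon^2I_2,\qquad C=\epsilon^2I_2,\qquad D=I_2,\qquad E=-\epsilon I_2
$$
*with $\mathscr Z=(x_1,\epsilon^4x_2,\epsilon^2\zeta_1,\epsilon^2\zeta_2)^{\rm T}$. For all even $\nu,m_2\geqslant2$, the set $\mathbb U_0$ contains both a local minimum of $\mathscr E$ with value greater than $\frac12$ and a controller with cost at most $3\epsilon^2$.* □

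**PROOF.** Let $u_\lambda$ be given by $a=\lambda\alpha$, $e=\sqrt\lambda\beta$ and $b=0$, where $\lambda>0$ and the chain has length $\nu/2$. Then $\mathscr A$ is block triangular and Hurwitz, and $\mathscr A+\mathscr A^{\rm T}+\mathscr B\mathscr B^{\rm T}=0$. Hence $P=I$ and $\mathscr E(u_\lambda)=\frac12(1+\epsilon^8)$.

For any $u\in\mathbb U_0$, two blocks of the ALE in (10) are
$$
P_{11}-I=-\frac\epsilon{2\mu}\big(cP_{21}+(cP_{21})^{\rm T}\big), \tag{15}
$$
$$
(a-\mu I)P_{21}=\epsilon(P_{22}c^{\rm T}+bd^{\rm T})-\epsilon^2e(P_{11}-I). \tag{16}
$$
Put $q:=|(\lambda\alpha-\mu I)^{-1}|$. As $u\to u_\lambda$, we have $c\to0$ and $P_{22}\to I$. Substituting (15) into (16) and using $\|bd^{\rm T}\|=\|c\|$ gives $\|P_{21}\|\leqslant(2\epsilon q+o(1))\|c\|$. Therefore,
$$
\begin{aligned}
2(\mathscr E(u)-\mathscr E(u_\lambda))&\geqslant\epsilon^4{\rm Tr}(cP_{22}c^{\rm T})-\frac\epsilon\mu\|c\|\,\|P_{21}\|\\
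&\geqslant\Big(\epsilon^4-\frac{2\epsilon^2q}\mu-o(1)\Big)\|c\|^2.
\end{aligned}
$$
Since $q\to0$ as $\lambda\to+\infty$, the point $u_\lambda$ is a local minimum for every sufficiently large $\lambda$.

For the second controller, let the first mode be a squeezer with $a={\rm diag}(\mu-1,-\mu)$, $b=[I_2\ \ 0]$ and $e=0$. Let the other modes, if any, form a chain driven by $y$. This controller is PR and stabilizing. Its transfer functions from $\omega_1$ to $\eta_1$ and from $\omega_2$ to $\eta_2$ are $\frac{s-\mu}{s+1-\mu}$ and $\frac{s+\mu-1}{s+\mu}$. The steady-state second moments are therefore
$$
\begin{aligned}
\mathbf Ex_1^2&=\frac{\epsilon^4}{2\mu}+\frac{\epsilon^2}{2(1-\mu)}\leqslant2\epsilon^2,\\
\mathbf Ex_2^2&=\frac{\epsilon^4}{2\mu}+\frac{\epsilon^2}{4\mu}+\frac{\epsilon^2(1-\mu)^2}{4\mu^3}\leqslant3\epsilon^{-4},\\
\mathbf E\zeta^{\rm T}\zeta&=\frac1{2(1-\mu)}+\frac1{2\mu}\leqslant2\epsilon^{-2}.
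\end{aligned}
$$
The cost is at most $\frac12(4\epsilon^2+3\epsilon^4)\leqslant3\epsilon^2$. ■

Local minima of an analytic function, including non-strict ones, are stable equilibria of its gradient flow [1]; see also [9, Lemma 2]. The gradient flow for this plant is thus trapped on an open set of initial conditions in every dimension.

## 6 Padded Controller and Safeguarded Cost

Let $L\geqslant\gamma(u_{\rm in})^4$ and $M\geqslant1$ be integers. The *padded controller* $\bar u$ consists of $u_{\rm in}$ and $M$ decoupled chains of length $L$, each with its own vacuum channel:
$$
\bar a:={\rm diag}(a_{\rm in},I_M\otimes\alpha),\qquad\bar b:={\rm diag}(b_{\rm in},I_M\otimes\beta),\qquad\bar e:=\begin{bmatrix}e_{\rm in}\\0\end{bmatrix}. \tag{17}
$$
It is stabilizing, and $\mathscr E(\bar u)=\mathscr E(u_{\rm in})\leqslant L^{O(1)}$ because $2\mathscr E\leqslant|\mathscr C|^2\chi(\mathscr A)\|\mathscr B\|^2$. From now on, $\mathbb U$ and $\mathbb U_0$ refer to the dimensions of $\bar u$. All entries of $R,b,e$ are optimization variables.

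Fix a weight $\kappa\geqslant1$. With a stabilizing controller of any dimensions, we associate the transfer function
$$
\mathscr G_u(s):=\begin{bmatrix}\kappa I_n&0\\0&\kappa\ell^\sharp\\0&I_\nu\end{bmatrix}(sI-\mathscr A)^{-1}\begin{bmatrix}\kappa I_n&0\\0&I_\nu\end{bmatrix}. \tag{18}
$$
It describes the closed-loop response, with extra weight on the plant variables and the ports. Using the direct sum of the Frobenius and $\mathscr H_2$ norms, define
$$
\Phi(u):=(u,\kappa\ell,\mathscr G_u),\qquad\Psi(u):=\|\Phi(u)-\Phi(\bar u)\|^2, \tag{19}
$$
where the second definition applies to $u\in\mathbb U_0$.

For a threshold $\Gamma>0$, the *safeguarded cost* and its initial sublevel set are
$$
\mathscr V(u):=\mathscr E(u)+\rho\Big(\frac{\Psi(u)}\Gamma\Big),\qquad
\Omega:=\{u\in\mathbb U_0:\ \mathscr V(u)\leqslant\mathscr E(\bar u)+1\}, \tag{20}
$$
where $\rho(t):=\max(0,t-1)^4$. Thus $\mathscr V=\mathscr E$ wherever $\Psi\leqslant\Gamma$. Like $\mathscr E$, the function $\Psi$ is computed through an ALE and is rational on $\mathbb U_0$. Consequently, $\mathscr V$ is semialgebraic and three times continuously differentiable.

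The next two lemmas give bounds which do not depend on $M$. The first is proved in Appendix A.

**Lemma 2** *There is an absolute constant $k$ with the following property. Let $u$ be a stabilizing PR controller of any dimensions. Let $\tau\geqslant2$ bound $\kappa$, $\chi(\mathscr A)$, $\|F\|$, $\|G\|$ and the operator norms of $A,B,C,E,R,b,e$. Then all controllers within distance $\tau^{-k}$ of $u$ are stabilizing. On this ball, the first three Fréchet derivatives of $\mathscr E$ and $\Phi$ have norms at most $\tau^k$.* □

**Lemma 3** *There is an absolute integer $k_0\geqslant2$ such that the following holds for $\Gamma\geqslant\max(L,\kappa)$ and $K:=\Gamma^{k_0}$. The set $\Omega$ is compact, and $\Psi\leqslant L^{O(1)}\Gamma\leqslant K$ on $\Omega$. The closed ball of radius $1/K$ about any point of $\Omega$ lies in $\mathbb U_0$. On this ball, the first three derivatives of $\mathscr E$, $\Phi$ and $\mathscr V$ have norms at most $K$.* □

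**PROOF.** Since $\mathscr E\geqslant0$, we have $\Psi/\Gamma\leqslant1+(\mathscr E(\bar u)+1)^{1/4}$ on $\Omega$. The operator norms of $R,b,e$ are at most $L^{O(1)}+\Psi^{1/2}$.

The resolvent of $\mathscr A$ is obtained from (18) by deleting some rows and dividing some rows and columns by $\kappa\geqslant1$. Hence (1) and (14) give $\chi(\mathscr A)^{1/2}\leqslant L+\Psi^{1/2}$.

Lemma 2 now applies at each point of $\Omega$ with $\tau=\Gamma^{O(1)}$, and the bounds for $\mathscr V$ follow by the chain rule. Finally, $\Omega$ is bounded, is closed in $\mathbb U_0$, and stays a positive distance from the complement of $\mathbb U_0$. It is therefore compact. ■

## 7 Mixing of Controllers through a Replica of the Plant

Let $u$ and $u^\circ$ be stabilizing PR controllers of arbitrary dimensions. The superscript $\circ$ marks objects associated with $u^\circ$. We construct a controller which contains both of them and a replica of the plant:
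$$
{\rm d}x'=Ax'{\rm d}t+B\,{\rm d}w'+E(\zeta'{\rm d}t+d^\circ{\rm d}\omega^\circ),\qquad{\rm d}y'=Cx'{\rm d}t+D\,{\rm d}w'. \tag{21}
$$
Here, $v:=(w',\omega^\circ)$ is an additional vacuum noise of dimension $m^\circ:=m_1+m_2^\circ$.

Put $Y':=(y',d^\circ\omega^\circ)$. The two controllers are connected to the plant and its replica through beam splitters of angle $\theta$:
$$
\begin{aligned}
{\rm d}\xi&=a\xi\,{\rm d}t+\ell(\cos\theta\,{\rm d}Y-\sin\theta\,{\rm d}Y')+b_\perp{\rm d}\omega,\\
{\rm d}\xi^\circ&=a^\circ\xi^\circ{\rm d}t+\ell^\circ(\sin\theta\,{\rm d}Y+\cos\theta\,{\rm d}Y')+b^\circ_\perp{\rm d}\omega^\circ,\\
\zeta&=\cos\theta\,c\xi+\sin\theta\,c^\circ\xi^\circ,\\
\zeta'&=-\sin\theta\,c\xi+\cos\theta\,c^\circ\xi^\circ.
\end{aligned} \tag{22}
$$
The actual plant receives ${\rm d}\eta=\zeta\,{\rm d}t+d\,{\rm d}\omega$.

Let $\mathscr D:={\rm diag}(D,d^\circ)$, and let $b_v$ be the gain matrix from $v$ to $\hat\xi:=(\xi,x',\xi^\circ)$. Its first two block rows are $-\sin\theta\,\ell\mathscr D$ and $[B\ \ Ed^\circ]$. Its third block row does not depend on $u$.

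We also allow for modes in series with this network [4]. Let $\alpha'$ be Hurwitz, let $\alpha'+\alpha'^\sharp+\beta'\beta'^\sharp=0$, and let $\Sigma$ be symplectic. Define
$$
{\rm d}z'=\alpha'z'{\rm d}t+\beta'({\rm d}v-b_v^\sharp\hat\xi\,{\rm d}t),\qquad z:=\Sigma\begin{bmatrix}x'\\\xi^\circ\\z'\end{bmatrix}. \tag{23}
$$
The resulting controller, with variables $(\xi,z)$ and noise $(\omega,v)$, is denoted by $\mathfrak M_\theta(u)$. At $\theta=0$, it consists of $u$ and a decoupled oscillator ${\rm d}z=\tilde\alpha z\,{\rm d}t+\tilde\beta\,{\rm d}v$, where
$$
\tilde\alpha:=\Sigma\begin{bmatrix}\mathscr A^\circ&0\\-\beta'\mathscr B^{\circ\sharp}&\alpha'\end{bmatrix}\Sigma^{-1},\qquad
\tilde\beta:=\Sigma\begin{bmatrix}\mathscr B^\circ\\\beta'\end{bmatrix}. \tag{24}
$$

**Lemma 4** *For every $\theta$, the controller $\mathfrak M_\theta(u)$ is PR and stabilizing, and*
$$
\mathscr E(\mathfrak M_\theta(u))=\cos^2\theta\,\mathscr E(u)+\sin^2\theta\,\mathscr E(u^\circ). \tag{25}
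$$
□

**PROOF.** The drift matrix of $\hat\xi$ is
$$
\hat a=\begin{bmatrix}a&-\sin\theta\,eC&0\\-\sin\theta\,Ec&A&\cos\theta\,Ec^\circ\\0&\cos\theta\,e^\circ C&a^\circ\end{bmatrix}. \tag{26}
$$
With $\Xi:=[BD^{\rm T}\ \ E]$, its gain matrix with respect to $(Y,\mathscr Dv)$ is
$$
\begin{bmatrix}\cos\theta\,\ell&-\sin\theta\,\ell\\0&\Xi\\\sin\theta\,\ell^\circ&\cos\theta\,\ell^\circ\end{bmatrix}
=\begin{bmatrix}\ell&0\\-\sin\theta\,\Xi&\cos\theta\,\Xi\\0&\ell^\circ\end{bmatrix}
\begin{bmatrix}\cos\theta\,I&-\sin\theta\,I\\\sin\theta\,I&\cos\theta\,I\end{bmatrix}. \tag{27}
$$
The last factor is symplectic. Each remaining noise channel acts on only one of $\xi,x',\xi^\circ$, with a gain independent of $\theta$.

Consider the first condition in (6) for $\hat\xi$. Its diagonal blocks are the PR conditions for $u$, the plant and $u^\circ$. Its $(1,3)$-block is zero. Its $(1,2)$-block is
$$
-\sin\theta\,\big(eC+(Ec)^\sharp+\ell\,\Xi^\sharp\big),
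$$
which vanishes because $C=-DB^\sharp$ and $c=-db^\sharp$. The $(2,3)$-block vanishes in the same way. The second condition in (6) follows by comparing $\zeta$ in (22) with the first block column of (27).

Adjoining $z'$ contributes the off-diagonal block $-\beta'b_v^\sharp+\beta'b_v^\sharp=0$ and the PR condition for $(\alpha',\beta')$. A symplectic change of variables preserves (6). Hence $\mathfrak M_\theta(u)$ is PR.

In the closed loop, introduce
$$
x^{(1)}:=\cos\theta\,x-\sin\theta\,x',\qquad x^{(2)}:=\sin\theta\,x+\cos\theta\,x'. \tag{28}
$$
Apply the same rotation to the pairs $(w,w')$ and $(d\,\omega,d^\circ\omega^\circ)$. This is an orthogonal symplectic transformation of the noise, so the new noises are again independent vacuum fields.

By (3), (21) and (22), the pairs $(x^{(1)},\xi)$ and $(x^{(2)},\xi^\circ)$ obey the closed-loop equations for $u$ and $u^\circ$, driven by disjoint sets of these fields. The variables $z'$ do not act on either pair, which proves stability. Finally, $\mathscr Z=\cos\theta\,\mathscr Z^{(1)}+\sin\theta\,\mathscr Z^{(2)}$ in terms of the performance processes of the two loops. This gives (25). ■

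The weights in (18) and (19) were chosen to obtain the following property.

**Lemma 5** *There is an absolute constant $k$ with the following property. Let $\tau\geqslant2$ bound $\gamma(u^\circ)$, $|\Sigma|$, $|\beta'|$ and $\chi(\alpha')$, and let $\kappa\geqslant\tau^k$. Then any two stabilizing PR controllers $u,\tilde u$ of equal dimensions satisfy*
$$
\Phi(\mathfrak M_\theta(u))-\Phi(\mathfrak M_\theta(\tilde u))=\Lambda_\theta\big(\Phi(u)-\Phi(\tilde u)\big). \tag{29}
$$
*Here, $\Lambda_\theta$ is a linear operator of norm at most one, which is a trigonometric polynomial of degree at most two in $\theta$, and $\Lambda_0$ is an isometry. Furthermore,*
$$
\|\partial_\theta^j\mathfrak M_\theta(u)\|\leqslant\tau^{O(1)}(1+\|\ell\|),\qquad j=1,2. \tag{30}
$$
□

**PROOF.** We define $\Lambda_\theta$ on the space of triples $(\delta u,\kappa\,\delta\ell,\delta\mathscr G)$, where $\delta\ell$ is the port matrix of $\delta u$ and $\delta\mathscr G\in\mathscr H_2$.

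By (7), (23), (26) and (27), the parameters of $\mathfrak M_\theta(u)$ are affine in $u$ and are trigonometric polynomials of degree one in $\theta$. Their $\theta$-dependent terms involve $u$ only through $\ell$, which proves (30). An increment $\delta u$ has the following effects.

- The gain matrices change by the blocks $\cos\theta\,\delta\ell$, $-\sin\theta\,\delta\ell\,\mathscr D$ and $\delta b_\perp$. Their squared norms add up to $\|\delta b\|^2+\|\delta e\|^2$.
- The matrix $R$ changes by $\delta R$ in its $\xi\xi$-block and does not change in its $zz$-block. The change in its off-diagonal blocks has norm at most $\tau^{O(1)}|\sin\theta|\,\|\delta\ell\|$.
- The port matrix changes by $\cos\theta\,\delta\ell$ in the rows belonging to $\xi$.

For $k$ large enough, the first two components of the image therefore have squared norm at most
$$
\|\delta u\|^2+(\tau^{O(1)}\sin^2\theta+\kappa^2\cos^2\theta)\|\delta\ell\|^2\leqslant\|\delta u\|^2+\kappa^2\|\delta\ell\|^2.
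$$

For the third component, remove the noise from the closed loop of $\mathfrak M_\theta(u)$ and apply the forcing $(\kappa f_x,f_\xi,f_z)$ to $(x,\xi,z)$, as in (18). We work with Laplace transforms. Let $S$ consist of the first $n$ rows of $\Sigma^{-1}$, and put $p:=\kappa(x^{(1)},\ell^\sharp\xi)$. In the variables (28), the first loop gives
$$
\begin{bmatrix}p\\\xi\end{bmatrix}=\mathscr G_uU_\theta f,\qquad
U_\theta f:=\begin{bmatrix}\cos\theta\,f_x-\kappa^{-1}\sin\theta\,Sf_z\\f_\xi\end{bmatrix}.
$$
The response $(x^{(2)},\xi^\circ)$ of the second loop does not depend on $u$. Up to terms independent of $u$, it follows from (28) and (23) that
$$
x'=-\frac{\sin\theta}\kappa[I_n\ \ 0]\,p,\qquad
z'=\frac{\sin\theta}\kappa(sI-\alpha')^{-1}\beta'\big[\,[B\ \ Ed^\circ]^\sharp\ \ \ \mathscr D^\sharp\,\big]p.
$$
Thus the $u$-dependent part of $z$ is $\kappa^{-1}\sin\theta\,Hp$. The stable transfer function $H$ is independent of $u$ and $\theta$, and $\|H\|_\infty\leqslant\tau^{O(1)}$ by (1).

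The first two outputs in (18) are now $\kappa x$ and $\kappa(\cos\theta\,\ell^\sharp\xi+\sin\theta\,\ell^{\circ\sharp}\xi^\circ)$. Their $u$-dependent part is $\cos\theta\,p$. Consequently,
$$
\mathscr G_{\mathfrak M_\theta(u)}-\mathscr G_{\mathfrak M_\theta(\tilde u)}=O_\theta(\mathscr G_u-\mathscr G_{\tilde u})U_\theta,\qquad
O_\theta:=\begin{bmatrix}\cos\theta\,I&0\\0&I\\\kappa^{-1}\sin\theta\,H&0\end{bmatrix}.
$$
If $\kappa\geqslant\max(|S|,\|H\|_\infty)$, then $|U_\theta|\leqslant1$ and $\|O_\theta\|_\infty\leqslant1$. This completes the construction of $\Lambda_\theta$. At $\theta=0$, all three components are merely extended by zeros. ■

## 8 Embedding of Closed-loop Systems in Cavity Chains

The path $\mathfrak M_\theta(u)$ starts from a controller which already contains the closed loop of $u^\circ$ as an idle subsystem. The next lemma shows that idle chains supply this subsystem for every $u^\circ$ of moderate size.

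We write $N\approx N'$ if $\|N-N'\|\leqslant L^{O(1)}\exp(-L^{1/4}/4)$. For large $L$, this error is smaller than any fixed power of $1/L$.

**Lemma 6** *Suppose $L$ exceeds an absolute constant and $\gamma(u^\circ)^4\leqslant L$. Let $(\alpha_g,\beta_g)$ describe a group of $m^\circ/2$ decoupled chains of length $L$. Then $\Sigma,\alpha',\beta'$ in Section 7 can be chosen so that the matrices (24) satisfy*
$$
\tilde\alpha\approx\alpha_g,\qquad\tilde\beta\approx\beta_g,
$$
*and $|\Sigma|$, $|\beta'|$, $\chi(\alpha')$ are at most $L^{O(1)}$.* □

**PROOF.** After a permutation of modes, which is orthogonal and symplectic, $(\alpha_g,\beta_g)$ is given by (13) with blocks of order $m^\circ$. Put $\gamma:=\gamma(u^\circ)$ and consider the Cayley transform
$$
W:=(\mathscr A^\circ+I)(\mathscr A^\circ-I)^{-1}.
$$
The solution $X$ of the ALE defining $\chi(\mathscr A^\circ)$ satisfies $I/(2\gamma)\preccurlyeq X\preccurlyeq\gamma I$, where the lower bound follows by testing the ALE on eigenvectors of $X$. Also,
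$$
X-W^{\rm T}XW=2(\mathscr A^\circ-I)^{-{\rm T}}(\mathscr A^\circ-I)^{-1}\succcurlyeq\frac X{2\gamma^3}.
$$
Hence $|W^j|\leqslant2\gamma\exp(-j/(4\gamma^3))$, and $W^L\approx0$.

Define a matrix of Laguerre coefficients
$$
\Pi_0:=\tfrac1{\sqrt2}(I-W)\big[\mathscr B^\circ\ \ W\mathscr B^\circ\ \ \cdots\ \ W^{L-1}\mathscr B^\circ\big].
$$
The definition of $W$ and the closed-loop PR identity give
$$
\mathscr A^\circ(I-W)=-(I+W),\qquad\tfrac12(I-W)\mathscr B^\circ\mathscr B^{\circ\sharp}(I-W)^\sharp=I-WW^\sharp.
$$
Together with (13), these relations yield, by telescoping,
$$
\begin{aligned}
\Pi_0\beta_g&=(I-W^L)\mathscr B^\circ,\\
\Pi_0\alpha_g&=\mathscr A^\circ\Pi_0+W^L\mathscr B^\circ\beta_g^{\rm T},\\
\Pi_0\Pi_0^\sharp&=I-W^L(W^L)^\sharp.
\end{aligned}
$$
For large $L$, set $\Pi:=(\Pi_0\Pi_0^\sharp)^{-1/2}\Pi_0$, with the inverse square root defined by the binomial series. Then
$$
\Pi\Pi^\sharp=I,\qquad|\Pi|\leqslant L^{O(1)},\qquad\Pi\beta_g\approx\mathscr B^\circ,\qquad\Pi\alpha_g\approx\mathscr A^\circ\Pi. \tag{31}
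$$

The matrix $Q:=I-\Pi^\sharp\Pi=Q^\sharp$ is a projection onto $\ker\Pi$. For any unit vector $q\in\ker\Pi$, the vector $q':=QJ^{\rm T}q$ belongs to $\ker\Pi$ and satisfies $q^{\rm T}Jq'=1$ and $|q'|\leqslant|Q|$. Hence the restriction of the symplectic form to $\ker\Pi$ has singular values at least $1/|Q|$.

Bring this restriction to canonical form in an orthonormal basis, and rescale the basis. This gives a matrix $V$ with range $\ker\Pi$, with $V^\sharp V=I$ and $|V|^2\leqslant|Q|$. Define
$$
\Sigma:=[\Pi^\sharp\ \ V],\qquad\alpha':=V^\sharp\alpha_gV,\qquad\beta':=V^\sharp\beta_g.
$$
Then $\Sigma$ is symplectic, and $(\alpha',\beta')$ inherits the PR identity from the chains.

By (31), the upper blocks of $\Sigma^{-1}\alpha_g\Sigma$ are $\Pi\alpha_g\Pi^\sharp\approx\mathscr A^\circ$ and $\Pi\alpha_gV\approx0$. The PR identity for the chains gives its lower left block:
$$
V^\sharp\alpha_g\Pi^\sharp=-(\Pi\alpha_gV)^\sharp-\beta'(\Pi\beta_g)^\sharp\approx-\beta'\mathscr B^{\circ\sharp}.
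$$
Therefore $\tilde\alpha\approx\alpha_g$, and (31) also gives $\tilde\beta\approx\beta_g$.

By (2) and (14), the matrix $\tilde\alpha$ is Hurwitz with $\chi(\tilde\alpha)\leqslant2L^2$. Since $\tilde\alpha V=V\alpha'$, we have ${\rm e}^{t\alpha'}=V^\sharp{\rm e}^{t\tilde\alpha}V$. Thus $\alpha'$ is Hurwitz and $\chi(\alpha')\leqslant2L^2|V|^4$. ■

## 9 Near-optimality of Second-order Stationary Points

Let $g:=\partial_u\mathscr V$ be the gradient of the safeguarded cost. The following theorem is the main result.

**Theorem 7** *There are absolute positive integers $k_1\leqslant k_2$ and $L_0$ with the following property. Take any PR plant, any weights $F,G$ and any stabilizing PR controller $u_{\rm in}$. Define $\bar u$, $\mathscr V$ and $\Omega$ by (17)–(20) with*
$$
L\geqslant\max(L_0,\gamma(u_{\rm in})^4),\qquad\kappa=L^{k_1},\qquad\Gamma=L^{k_2},\qquad M\geqslant K^6, \tag{32}
$$
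*where $K=\Gamma^{k_0}$ is as in Lemma 3. If $u\in\Omega$ satisfies*
$$
\|g(u)\|\leqslant\frac1K,\qquad\partial_u^2\mathscr V(u)\succcurlyeq-\frac1KI, \tag{33}
$$
*then its LQG cost obeys*
$$
\mathscr E(u)\leqslant\mathscr E_L+\frac1L. \tag{34}
$$
*In particular, (34) holds at every local minimum of $\mathscr V$ which belongs to $\Omega$.* □

**PROOF.** Fix a stabilizing PR controller $u^\circ$ with $\gamma(u^\circ)^4\leqslant L$, and choose $\Sigma,\alpha',\beta'$ by Lemma 6. The number $\tau$ in Lemma 5 can then be taken as $L^{O(1)}$. Fix $k_1$ so that Lemma 5 applies.

Below, the exponents hidden in $L^{O(1)}$ may depend on $k_1$, but not on $k_2$. We choose $k_2$ at the end, and $L_0$ last.

*Step 1: an almost idle group.* Divide the chains into groups of $m^\circ/2$, ignoring any remainder. For $L\geqslant16$, there are at least $8M/L$ groups. Assign to each group those entries of $u-\bar u$ whose row or column belongs to one of its modes or noise channels.

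Each entry is assigned at most twice, and $\|u-\bar u\|^2\leqslant K$ by Lemma 3. Hence, for some group, the sum of squares of the assigned entries is at most
$$
\frac{2KL}{8M}\leqslant\frac1{4K^4}.
$$
By permuting the chains, we may assume that this group comes last.

Delete its modes and channels from the triples $u$ and $\bar u$ to obtain $u^-$ and $\bar u^-$. Let $\hat u$ consist of $u^-$ and the decoupled oscillator (24). By Lemma 6 and (7), for large $L$,
$$
\|u-\hat u\|\leqslant K^{-2}.
$$
Lemma 3 shows that $\hat u$ is stabilizing, and hence so is $u^-$. Together with (33), it also gives
$$
\|g(\hat u)\|\leqslant\frac2K,\qquad\partial_u^2\mathscr V(\hat u)\succcurlyeq-\frac2KI,\qquad|\mathscr E(u)-\mathscr E(\hat u)|\leqslant\frac1K, \tag{35}
$$
and $\Psi(\hat u)\leqslant L^{O(1)}\Gamma$.

*Step 2: a lower bound along the mixing path.* Put $u(\theta):=\mathfrak M_\theta(u^-)\in\mathbb U_0$, so that $u(0)=\hat u$. Dots denote derivatives at $\theta=0$.

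The port matrix of $u^-$ has norm at most $L^{O(1)}\Gamma^{1/2}$. By (30), a bound of the same form holds for $\|\dot u\|$ and $\|\ddot u\|$. Since $K\geqslant\Gamma^2$, it follows from (35) that
$$
\partial_\theta^2\mathscr V(u(\theta))\big|_{\theta=0}=\langle\partial_u^2\mathscr V(\hat u)\dot u,\dot u\rangle+\langle g(\hat u),\ddot u\rangle\geqslant-\frac{L^{O(1)}}\Gamma. \tag{36}
$$

*Step 3: an upper bound for the safeguard.* Define
$$
\Delta:=\Phi(u^-)-\Phi(\bar u^-),\qquad\Upsilon(\theta):=\Phi(\mathfrak M_\theta(\bar u^-))-\Phi(\bar u).
$$
By (29),
$$
\psi(\theta):=\Psi(u(\theta))=\|\Lambda_\theta\Delta\|^2+2\langle\Lambda_\theta\Delta,\Upsilon(\theta)\rangle+\|\Upsilon(\theta)\|^2. \tag{37}
$$

We have $\mathfrak M_0(\bar u^-)\approx\bar u$, and the port matrix of $\bar u^-$ has norm at most $\gamma(u_{\rm in})$. Apply Lemma 2 at $\bar u$ with $\tau=L^{O(1)}$, and use (30). This bounds the norms of $\Upsilon(0)$, $\dot\Upsilon$ and $\ddot\Upsilon$ by $L^{O(1)}$, independently of $\Gamma$ and $M$. Since $\Lambda_0$ is an isometry,
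$$
\|\Delta\|\leqslant\Psi(\hat u)^{1/2}+\|\Upsilon(0)\|\leqslant L^{O(1)}\Gamma^{1/2}.
$$
The operator $\Lambda_\theta$ has at most five nonzero Fourier coefficients, each of norm at most one. Its first two derivatives are therefore bounded by absolute constants.

Only the first term in (37) is quadratic in $\Delta$. By Lemma 5, this term is maximal at $\theta=0$. Its first derivative there vanishes, and its second derivative is nonpositive. Hence
$$
|\dot\psi|\leqslant L^{O(1)}\Gamma^{1/2},\qquad\ddot\psi\leqslant L^{O(1)}\Gamma^{1/2}.
$$
At the point $\psi(0)/\Gamma\leqslant L^{O(1)}$, the derivatives $\rho'$ and $\rho''$ are nonnegative and at most $L^{O(1)}$. Therefore,
$$
\partial_\theta^2\rho\Big(\frac{\psi(\theta)}\Gamma\Big)\Big|_{\theta=0}=\rho'\frac{\ddot\psi}\Gamma+\rho''\frac{\dot\psi^2}{\Gamma^2}\leqslant\frac{L^{O(1)}}{\Gamma^{1/2}}. \tag{38}
$$

*Step 4: comparison.* By (25), the second derivative of $\mathscr E(u(\theta))$ at zero equals $-2(\mathscr E(\hat u)-\mathscr E(u^\circ))$. Combining this with (35), (36) and (38) gives
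$$
\mathscr E(u)\leqslant\mathscr E(u^\circ)+L^{O(1)}\Gamma^{-1/2}.
$$
Choose $k_2\geqslant k_1$ so that the last term is at most $1/L$. Then choose $L_0$ to meet the finitely many requirements on $L$ made above. All these choices are absolute. Taking the infimum over $u^\circ$ proves (34). ■

Neither the chains nor the safeguard depend on $u^\circ$. The mixing path is used only in the proof, and the algorithm does not have to construct it.

## 10 Global Convergence of the Gradient Descent Algorithm

We apply the algorithm of [9, Section 10] to $\mathscr V$, without its termination test. Its iterations are
$$
u_{k+1}=u_k-s_kg_k,\qquad g_k:=g(u_k),\qquad h_k:=\min\Big(h_{\max},\frac{\|g_k\|^2}{|\langle\partial_u^2\mathscr V(u_k)g_k,g_k\rangle|}\Big). \tag{39}
$$
The stepsize $s_k$ is the first element of a decreasing geometric progression, starting at $h_k$, which passes the Armijo test
$$
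\mathscr V(u_k)-\mathscr V(u_k-s_kg_k)\geqslant\sigma s_k\|g_k\|^2
$$
with a parameter $0<\sigma<1$. A zero denominator in (39) gives $h_k=h_{\max}$.

We also consider a *second-order variant*, which starts at $\bar u$ and proceeds as follows.

- If $\|g_k\|>1/K$, it sets $u_{k+1}=u_k-K^{-2}g_k$.
- Otherwise, if $\partial_u^2\mathscr V(u_k)$ has an eigenvalue below $-1/K$, it sets $u_{k+1}=u_k+K^{-2}q$. Here, $q$ is a corresponding unit eigenvector with $\langle g_k,q\rangle\leqslant0$.
- Otherwise, it stops.

**Theorem 8** *Suppose the parameters satisfy (32).*

*(a) Let $0<h_{\max}\leqslant(1-\sigma)K^{-2}$. For Lebesgue almost every $u_0$ in the open set*
$$
\Omega':=\{u\in\mathbb U_0:\ \mathscr V(u)<\mathscr E(\bar u)+1\},
$$
*which contains the open ball of radius $1/K$ about $\bar u$, the sequence (39) consists of stabilizing PR controllers and converges to a stabilizing PR controller $u_\infty$ with*
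$$
\mathscr E_*\leqslant\mathscr E(u_\infty)\leqslant\mathscr E_L+\frac1L. \tag{40}
$$

*(b) The second-order variant stops after at most $3K^5\mathscr E(u_{\rm in})\leqslant L^{O(1)}$ steps at a stabilizing PR controller whose cost satisfies the bounds (40).* □

**PROOF.** Let $u_k\in\Omega$ and $0<h\leqslant K^{-2}$. By Lemma 3, the step $-hg_k$ has length at most $1/K$, and Taylor's formula gives
$$
\mathscr V(u_k)-\mathscr V(u_k-hg_k)\geqslant h\Big(1-\frac{Kh}2\Big)\|g_k\|^2. \tag{41}
$$

(a) The ratio in (39) is at least $1/K$, so that $h_k=h_{\max}$. By (41), this stepsize passes the Armijo test. The algorithm thus iterates the map
$$
\mathscr T(u):=u-h_{\max}g(u),
$$
which sends $\Omega'$ into itself. The assertion about the ball follows from Lemma 3 and $\mathscr V(\bar u)=\mathscr E(\bar u)$.

The iterates remain in the compact set $\Omega$ and satisfy
$$
\mathscr V(u_k)-\mathscr V(u_{k+1})\geqslant\frac\sigma{h_{\max}}\|u_{k+1}-u_k\|^2,\qquad
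\|g_{k+1}\|\leqslant\Big(K+\frac1{h_{\max}}\Big)\|u_{k+1}-u_k\|.
$$
For a continuously differentiable semialgebraic function, a sequence which has these two properties and a cluster point in the domain converges to a stationary point [2, Theorem 2.9]. Hence $u_k\to u_\infty\in\Omega$ and $g(u_\infty)=0$.

Next, consider a continuously differentiable self-map of an open set with an everywhere nonsingular derivative. By [6, Theorem 2], the initial points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set. This applies to $\mathscr T$ on $\Omega'$ because $Kh_{\max}<1$.

A negative eigenvalue of $\partial_u^2\mathscr V(u_\infty)$ would give such an eigenvalue for the derivative of $\mathscr T$. Therefore $u_\infty$ satisfies (33) for almost every $u_0$, and Theorem 7 yields (40).

(b) By (41), each gradient step decreases $\mathscr V$ by at least $K^{-4}/2$. By the bound on the third derivative in Lemma 3, each eigenvector step decreases it by at least
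$$
\tfrac12K^{-1}K^{-4}-\tfrac16KK^{-6}=\tfrac13K^{-5}.
$$
The iterates therefore remain in $\Omega$. Since $\mathscr V\geqslant0$ and $\mathscr V(\bar u)=\mathscr E(u_{\rm in})$, there are at most $3K^5\mathscr E(u_{\rm in})$ steps. The final point satisfies (33), and Theorem 7 applies. ■

By (12), the upper bound in (40) tends to $\mathscr E_*$ as $L\to+\infty$, whether or not this infimum is attained.

For given $\gamma$ and $\varepsilon>0$, take
$$
L=\big\lceil\max(L_0,\ \gamma(u_{\rm in})^4,\ \gamma^4,\ 1/\varepsilon)\big\rceil,\qquad M=K^6.
$$
The resulting controller is then at most $\varepsilon$ worse than every stabilizing PR controller of size at most $\gamma$. Its dimensions and the number of steps in (b) are polynomial in $\gamma(u_{\rm in})$, $\gamma$ and $1/\varepsilon$.

The iterations in (a) coincide with those for the original cost $\mathscr E$ as long as $\Psi(u_k)<\Gamma$. Hence, with the same padding and stepsize bound, and for almost every $u_0\in\Omega'$, the algorithm without the safeguard either produces an iterate with $\Psi\geqslant\Gamma$ or converges to a controller satisfying (40).

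## 11 Conclusion

The CQLQG cost can have arbitrarily poor local minima in all controller dimensions. We have shown that padding a stabilizing controller with idle cavity chains, together with a safeguard against divergence, leaves only near-optimal second-order stationary points in the initial sublevel set. Gradient descent in the Hamiltonian parameterization, with small steps and a generic initial point, then approaches the least cost achievable by linear coherent feedback as the padding grows. This applies to every stabilizable and detectable PR plant with vacuum inputs.

The polynomial bounds are relative to controllers of a given size, and no rate is claimed for the convergence in (12). It remains to determine how far the padding can be reduced and for which plants the safeguard can be omitted.
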